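# The Price of Safe Exploration in Reward-free RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In reward-free reinforcement learning (RF-RL), an agent collects data before it is told its task. Huang, Yang and Liang (2023) added the requirement that every exploration episode have expected cost at most $\tau$, given a baseline policy with slack $\kappa$. Their sample complexity grows as $\Delta^{-2}(\zeta^{-2}\epsilon^{-2}+\kappa^{-2})$, where $\Delta$ and $\zeta$ are the safety margins in exploration and planning. We determine the minimax rate. For tabular MDPs, when episodic mixtures of policies are allowed, it is
$$\tilde\Theta\Big(\frac{HS^2A}{\Delta\,\zeta^2\epsilon^2}+\frac{\tau HSA}{\kappa\Delta}\Big),$$
and a polynomial-time algorithm attains it without knowing $\Delta$. With Markov policies alone, we attain the same leading term and an $\epsilon$-independent term linear in $1/(\kappa\Delta)$. For low-rank MDPs, we remove $\kappa$ from the leading term.

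## 1 Introduction

RF-RL separates exploration from planning: one dataset must support near-optimal decisions for every reward supplied later (Jin et al., 2020). The dataset must therefore cover parts of the environment that are costly to visit. A robot with a limit on wear, for example, can visit them only occasionally.

Huang et al. (2023) formalized this conflict as safe RF-RL and proposed the SWEET algorithm. Their tabular bound agrees with the unconstrained rate if all safety margins are treated as constants. However, the constraint matters most when the margins are small, and they give no lower bound. This leaves a question: *how many episodes does safety actually cost, as a function of the margins and the size of the MDP?*

**Main contributions.**

- First, we introduce the SHERPA framework (Safe HEllinger Reward-free exPlorAtion). We prove that a small squared Hellinger error $w$ on the certified safe Markov policies implies error $O(w/\Delta)$ on all Markov policies.
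- Second, we obtain a tabular algorithm that uses only Markov policies and improves both terms of the SWEET bound. Its leading term is optimal.
- Third, we give a polynomial-time algorithm that mixes two policies per episode, and a lower bound that matches it in $H,S,A,\epsilon,\zeta,\Delta,\kappa,\tau$ simultaneously.
- Finally, we improve the low-rank bound for both types of policies.

The table omits logarithms and uses
$$\Lambda:=\min\Big\{\frac{\tau}{\kappa^2},\frac{H}{\kappa\Delta}\Big\}.$$

| Setting | Result | Policies | Episodes |
|---|---|---|---|
| Tabular | Huang et al. | Markov | $HS^2A\big(\frac1{\Delta^2\zeta^2\epsilon^2}+\frac1{\Delta^2\kappa^2}\big)$ |
| | Theorem 2 | Markov | $HS^2A\big(\frac1{\Delta\zeta^2\epsilon^2}+\Lambda\big)$ |
| | Theorem 3 | mixtures | $\frac{HS^2A}{\Delta\zeta^2\epsilon^2}+\frac{\tau HSA}{\kappa\Delta}$ |
| | Theorem 4 (lower bound) | arbitrary | $\frac{HS^2A}{\Delta\zeta^2\epsilon^2}+\frac{\tau HSA}{\kappa\Delta}$ |
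| Low-rank | Huang et al. | Markov | $H^3d^4A^2\big(\frac1{\kappa^2\Delta^2\zeta^2\epsilon^2}+\frac1{\kappa^4\Delta^2}\big)$ |
| | Theorem 5 | Markov | $H^2dA\big(\frac1{\Delta^2\zeta^2\epsilon^2}+\frac\Lambda\kappa\big)$ |
| | Theorem 5 | mixtures | $H^2dA\big(\frac1{\Delta\zeta^2\epsilon^2}+\frac\tau{\kappa\Delta^2}\big)$ |

Unlike SWEET, none of our algorithms takes $\Delta$ as input.

## 2 Preliminaries and problem formulation

### 2.1 Episodic Markov decision processes

An MDP has state space $\mathcal S$, $A$ actions, horizon $H$, a fixed initial state $s_1$, and transition densities $P=\{P_h\}_{h\le H}$ with respect to a common base measure. The true model is $P^*$. We write $\Pi$ for the set of randomized Markov policies. The *mixture* $\gamma\pi\oplus(1-\gamma)\sigma$ tosses one coin per episode to choose between $\pi$ and $\sigma$.

The density of a trajectory $\xi=(s_1,a_1,\dots,s_{H+1})$ factors as $\pi(\xi)P(\xi)$, the product of its action probabilities and its transition densities. Rewards and costs $u$ are nonnegative and satisfy $u(\xi):=\sum_hu_h(s_h,a_h)\le1$ for every $\xi$. We put $V^\pi_{P,u}=\mathbb E_{P,\pi}u(\xi)$. Extrema over policies are assumed to be attained, as they are for finite $\mathcal S$.

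The squared Hellinger distance is
$$D(p,q)=1-\int\sqrt{pq}=\frac12\int(\sqrt p-\sqrt q)^2 .$$
Recall that $\sqrt D$ is a metric, $\mathrm{TV}\le\sqrt{2D}$, and $2D\le\mathrm{KL}$. For $0\le f\le B$, the triangle inequality in $L^2$ gives
$$\big|\sqrt{\mathbb E_pf}-\sqrt{\mathbb E_qf}\big|\le\sqrt{2B\,D(p,q)}.\tag{1}$$
We write $D^\pi(P,P')$ for $D$ between the trajectory laws of $\pi$ under $P$ and $P'$. The notation $\tilde O$ hides polylogarithmic factors in the problem parameters and $1/\delta$.

### 2.2 Safe reward-free reinforcement learning

The agent knows a cost $c$ and a threshold $\tau\in(0,1]$. A policy is *safe* if $V^\pi_{P^*,c}\le\tau$. Let $\pi^{\min}$ minimize $V^\pi_{P^*,c}$, and let $\Delta=\tau-V^{\pi^{\min}}_{P^*,c}$.

**Assumption 1 (Feasibility).** The agent knows $\pi^0\in\Pi$ and $\kappa,\zeta\in(0,1]$ such that $V^{\pi^0}_{P^*,c}\le\tau-\kappa$, and every planning task $(r^*,c^*,\tau^*)$ satisfies $\min_\pi V^\pi_{P^*,c^*}\le\tau^*-\zeta$.

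Thus $\kappa\le\Delta\le\tau$. Huang et al. write $\Delta_{\min}$ for $\zeta$ and also assume $\zeta\le\Delta$, which our upper bounds do not need. Unconstrained planning is the case $c^*=0$, $\tau^*=\zeta=1$.

**Definition 1.** A policy $\bar\pi$ *solves* a task if $V^{\bar\pi}_{P^*,c^*}\le\tau^*$ and its reward is within $\epsilon$ of the best reward under this constraint. An algorithm *succeeds in $N$ episodes* if, with probability at least $1-\delta$:

- it stops exploring after at most $N$ episodes;
- every policy it executes is safe;
- its planning rule solves all tasks allowed by Assumption 1.

## 3 The SHERPA framework

A mixture can run any policy with small probability at small cost. A Markov policy can imitate a mixture, but the imitation depends on the unknown model. We must therefore show that informative Markov policies can be *certified* safe before the model is learned.

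### 3.1 Algorithm design

In round $n$, SHERPA holds a set $\mathcal P_n$ of plausible models. The *pessimistic cost* and the *uncertainty* of a policy are
$$\bar V_n(\pi)=\sup_{P\in\mathcal P_n}V^\pi_{P,c},\qquad W_n(\pi)=\sup_{P,P'\in\mathcal P_n}D^\pi(P,P').$$
The *certified margin* and the *certified set* are
$$\kappa_n=\tau-\min_{\pi\in\Pi}\bar V_n(\pi),\qquad \mathcal C_n=\{\pi\in\Pi:\bar V_n(\pi)\le\tau-\kappa_n/2\}.$$
As in SWEET, the agent selects the most uncertain certified policy.

> **Algorithm 1 (SHERPA).** Set $\omega=\zeta^2\epsilon^2/32$. Let $\mathcal P_0$ consist of the candidate models with $V^{\pi^0}_{P,c}\le\tau-\kappa$.
>
> *Exploration.* For $n=1,2,\dots$:
> 1. Use the data from earlier rounds to form $\mathcal P_n\subseteq\mathcal P_{n-1}$.
> 2. If $\max_{\Pi}W_n\le\omega$, choose any $\hat P\in\mathcal P_n$ and stop.
> 3. Otherwise, collect data using $\pi_n\in\arg\max_{\mathcal C_n}W_n$.
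>
> *Planning.* Maximize $V^\pi_{\hat P,r^*}$ over $\Pi$ subject to $V^\pi_{\hat P,c^*}\le\tau^*-\zeta\epsilon/4$.

### 3.2 Theoretical analysis

**Theorem 1 (Safety, coverage and optimality of SHERPA).** *Suppose that Assumption 1 holds, $P^*\in\mathcal P_n$, and either $\mathcal S$ or $\mathcal P_n$ is finite. Put $w_0=2^{-11}/\Lambda$.*

*(i) We have $\kappa\le\kappa_n\le\Delta$, and every policy in $\mathcal C_n$ has true cost at most $\tau-\kappa_n/2$.*

*(ii) If $w:=\max_{\mathcal C_n}W_n\le w_0$, then $\kappa_n\ge\Delta/2$ and $\max_\Pi W_n\le16w/\Delta$.*

*(iii) For any $\hat P$ with $\max_\pi D^\pi(\hat P,P^*)\le\omega$, the planning rule solves every task.*

The proof is in Appendix A. For (ii), we follow two paths of Markov policies and show that neither reaches the boundary of $\mathcal C_n$.

The first path leads toward $\pi^{\min}$. At interpolation weight $\gamma$, the true cost has fallen by order $\gamma\Delta$. Plausible models misjudge this *change* by only $O(\sqrt{H\gamma w}+w)$. The pessimistic cost therefore rises by $O(Hw/\Delta)$, which is why $w\lesssim\kappa\Delta/H$ suffices.

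The second path leads toward an arbitrary policy and uses the following construction.

### 3.3 Affinity kernel

**Definition 2.** The *affinity kernel* of $P$ and $P'$ is the substochastic kernel $R_h(s'|s,a)=\sqrt{P_h(s'|s,a)P'_h(s'|s,a)}$.

The mass lost by running $\pi$ under $R$ is exactly $D^\pi(P,P')$. Interpolating occupancy measures under $R$ therefore makes this error exactly linear. The cost remains linear up to a controlled error (Lemma 2).

*Remark 1.* Huang et al. instead use concavity of a truncated value function (their Lemma 3), which can fail. Take two successive binary forks whose branches merge in between, each with one branch of utility 1. The two policies that collect exactly one unit both have truncated value 1. The Markov equivalent of their even mixture has truncated value $3/4$. We do not use that lemma, and our table quotes their bounds as stated.

## 4 The Tabular-SHERPA and Mixed-SHERPA algorithms

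### 4.1 Algorithm design

**Model estimation.** Let $|\mathcal S|=S$. Let $N^n_h(s,a)$ and $\hat P^n$ be the visit counts and the empirical model before episode $n$. Define
$$\beta_n=(S+2)\log(n+1)+\log\frac{4HSA}\delta,\qquad b^n_h(s,a)=\min\Big\{1,\frac{\beta_n}{N^n_h(s,a)}\Big\}.$$
At unvisited pairs, $b^n_h=1$ and $\hat P^n_h$ is arbitrary.

**Markov exploration.** *Tabular-SHERPA* is Algorithm 1 with one episode of $\pi_n$ per round. It keeps those $P\in\mathcal P_{n-1}$ with $D(P_h(\cdot|s,a),\hat P^n_h(\cdot|s,a))\le b^n_h(s,a)$ for all $h,s,a$.

**Mixed exploration.** *Mixed-SHERPA* replaces $W_n$ by
$$\hat W_n(\pi)=\mathbb E_{\hat P^n,\pi}\Big[1-\prod_h\big(1-b^n_h(s_h,a_h)\big)\Big],$$
which backward induction maximizes. In parallel, it looks for a better baseline using the cost-minimizing version of the MVP algorithm (Zhang et al., 2025; see Lemma 8).

> **Algorithm 2 (Mixed-SHERPA).** Initialize the anchor $(\pi^a,\eta)=(\pi^0,\kappa)$.
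>
> *Odd episodes.* For $K=2,4,8,\dots$, run a fresh copy of MVP for $K$ calls with confidence parameter $\delta_K=\delta/(6K)$. Put $L=\log(2K^2/\delta_K)$. When call $k$ requests a policy $\sigma_k$:
> 1. Let $m$ be the number of trajectories this copy has received since its policy last changed, and let $\hat\mu$ be their mean cost.
> 2. Set $U_k=\min\{1,(\sqrt{\hat\mu}+\sqrt{L/m})^2\}$, with $U_k=1$ if $m=0$. If $\tau-U_k>\eta$, replace the anchor by $(\sigma_k,\tau-U_k)$.
> 3. Set $p_k=\kappa/(\kappa+(U_k-\tau)_+)$. Execute $p_k\sigma_k\oplus(1-p_k)\pi^0$ until the coin selects $\sigma_k$, and give that trajectory to MVP.
>
> *Even episodes $n$.* Find $\pi_n\in\arg\max_\Pi\hat W_n$. If $24\hat W_n(\pi_n)\le\omega$, stop and plan as in Algorithm 1 with $\hat P^n$. Otherwise, execute $\eta\pi_n\oplus(1-\eta)\pi^a$.

Each episode takes polynomial time, and planning is a linear program.

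### 4.2 Theoretical analysis

The next three theorems are proved in Appendix B.

**Theorem 2 (Sample complexity of Tabular-SHERPA).** *Under Assumption 1, Tabular-SHERPA executes only Markov policies and succeeds in*
$$\tilde O\Big(\frac{HS^2A}{\Delta\zeta^2\epsilon^2}+HS^2A\,\Lambda\Big)\text{ episodes.}$$

**Theorem 3 (Sample complexity of Mixed-SHERPA).** *Under Assumption 1, Mixed-SHERPA succeeds in*
$$\tilde O\Big(\frac{HS^2A}{\Delta\zeta^2\epsilon^2}+\frac{\tau HSA}{\kappa\Delta}\Big)\text{ episodes.}$$

**Theorem 4 (Lower bound).** *Let $S\ge64$, $A\ge2$, $H\ge4\log_2S$, $\epsilon\le1/18$ and $\delta\le1/4$. Let $\kappa\le\Delta\le\tau\le1/2$ and $\zeta\le\min\{\Delta,1/4\}$. If an algorithm succeeds in $N$ episodes on all instances with these parameters, then*
$$N=\Omega\Big(\frac{HS^2A}{\Delta\zeta^2\epsilon^2}+\frac{\tau HSA}{\kappa\Delta}\Big).$$
*This holds even if it knows $\Delta$ and uses history-dependent policies.*

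Safe exploration thus multiplies the leading term by $1/\Delta$, and a weak baseline adds a term independent of $\epsilon$. Markov policies already attain the minimax rate whenever $\Lambda\le1/(\Delta\zeta^2\epsilon^2)$, in particular when $\zeta\epsilon\le\kappa$.

## 5 The Low-rank-SHERPA algorithm

### 5.1 Low-rank MDP

**Assumption 2 (Realizability).** For each $h$, $P^*_h(s'|s,a)=\langle\phi^*_h(s,a),\mu^*_h(s')\rangle$, where $\phi^*_h\in\Phi$ and $\mu^*_h\in\Psi$ belong to known finite classes of $\mathbb R^d$-valued maps. Moreover, $\|\phi^*_h\|_2\le1$, and $\|\int g\mu^*_h\|_2\le\sqrt d$ for all $g:\mathcal S\to[0,1]$.

### 5.2 Algorithm design

**Model estimation.** Let $\mathcal F$ be the set of valid transition kernels $\langle\phi,\mu\rangle$ with $(\phi,\mu)\in\Phi\times\Psi$. The candidate models are $\mathcal F^H$. Put $\beta=\log(2H|\Phi||\Psi|/\delta)$. Keep $P\in\mathcal P_{n-1}$ if, for each $h$, the log-likelihood of $P_h$ on a dataset $\mathcal D_h$ is within $\beta$ of the maximum over $\mathcal F$.

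**Exploration policy.** Put $\eta_n=\kappa_n/2$. Round $n$ has $H$ episodes, and the $h$-th adds its transition $(s_h,a_h,s_{h+1})$ to $\mathcal D_h$.

- The *Markov version* follows $\pi_n$, except that at step $h$ it acts uniformly with probability $\eta_n$.
- The *mixed version* takes $\pi_n\in\arg\max_\Pi W_n$ instead. With probability $\eta_n$ it follows $\pi_n$ with a uniform action at step $h$. Otherwise it follows a minimizer of $\bar V_n$.

### 5.3 Theoretical analysis

**Theorem 5 (Sample complexity of Low-rank-SHERPA).** *Under Assumptions 1 and 2, the Markov and mixed versions succeed, respectively, in*
$$\tilde O\Big(H^2dA\beta\Big[\frac1{\Delta^2\zeta^2\epsilon^2}+\frac\Lambda\kappa\Big]\Big)\quad\text{and}\quad\tilde O\Big(H^2dA\beta\Big[\frac1{\Delta\zeta^2\epsilon^2}+\frac\tau{\kappa\Delta^2}\Big]\Big)\text{ episodes.}$$

The proof is in Appendix C. The instances in Theorem 4 form finite classes of rank at most $S$, so the factor $1/(\Delta\zeta^2\epsilon^2)$ is also optimal here.

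## 6 Related works

**Reward-free reinforcement learning.** Ménard et al. (2021) obtained the unconstrained rate $\tilde O(HS^2A/\epsilon^2)$ using bonuses of order $1/N$, which we adopt. Ridel and Cohen (2026) proved it tight, sharpening Jin et al. (2020). For one strictly constrained task without safe exploration, the factor $\zeta^{-2}$ appears in Vaswani et al. (2022) and C. Liu et al. (2026). Our first hard family combines that mechanism with the perturbed distributions of Jin et al. and the tree of Domingues et al. (2021).

Cheng et al. (2023) improved the unconstrained low-rank bound. Our low-rank dependence on $H,d,A$ comes from known likelihood and $\ell_1$-eluder techniques (Q. Liu et al., 2022; Chen et al., 2022). What is new there is the dependence on the margins.

**Safe reinforcement learning.** Pessimistic policy sets appear in T. Liu et al. (2021). Extending accuracy beyond such a set by interpolation is the idea of Huang et al. (2023). Li et al. (2023) use both Markov interpolation and episodic mixtures for regret minimization, with an additive term proportional to $\kappa^{-2}$. The mixing weight $p_k$ follows Stradi et al. (2025).

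Closest to our anchor search is Zuo and Stradi (2026), who safely learn a baseline with nearly maximal margin and prove that a $1/(\kappa\Delta)$ term is necessary for regret. For per-step costs at most $1/H$, their search takes $\tilde O(H^2S^2A/(\kappa\Delta))$ episodes in our notation. It also handles multiple unknown costs. Following it with a reward-free algorithm inside a mixture would give a $1/\Delta$ leading term. However, the policies would not be Markov, and the additive term would exceed ours by a factor $HS/\tau$. Our second hard family is related to their lower bound and to that of Yang et al. (2022) for conservative exploration.

## 7 Conclusion

We determined the minimax sample complexity of tabular safe RF-RL up to logarithmic factors, and attained its leading term with Markov policies. Three questions remain:

- For Markov policies, our $\epsilon$-independent term exceeds the lower bound by a factor of up to $HS/\tau$.
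- Our low-rank bounds are not known to be tight in all parameters.
- Among our algorithms, only Mixed-SHERPA is shown to be computationally efficient.

# Supplementary Material

## A Analysis of the SHERPA framework and the affinity kernel

### A.1 Supporting lemmas

For a substochastic kernel $R$, define occupancies by letting $\rho^\pi_1$ be the unit mass at $s_1$ and setting
$$\rho^\pi_h(s,a)=\rho^\pi_h(s)\pi_h(a|s),\qquad\rho^\pi_{h+1}(s')=\int\sum_a\rho^\pi_h(s,a)R_h(s'|s,a)\,ds.$$
Put $V^\pi_{R,c}=\sum_h\int\sum_a\rho^\pi_hc_h$. The first lemma is a continuous version of the usual conversion of mixtures into Markov policies (Altman, 1999).

**Lemma 1.** *For $\sigma,\pi\in\Pi$, there is a pointwise continuous path in $\Pi$ from $\sigma$ to $\pi$ whose $R$-occupancies are $(1-\gamma)\rho^\sigma+\gamma\rho^\pi$. The weight $\gamma$ moves continuously and monotonically from 0 to 1. If $R$ is stochastic, a point of weight $\gamma$ has trajectory law under $R$ within $L^1$ distance $2H\gamma$ of that of $\sigma$.*

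*Proof.* At $(h,s)$, act according to $\pi$ with probability $\lambda_h(s)$ and according to $\sigma$ otherwise. Start from $\lambda=0$ and proceed in three stages.

1. With $\gamma=0$, raise $\lambda$ linearly to 1 on $\{\rho^\sigma=0\}$.
2. Raise $\gamma$ to 1, setting $\lambda=\gamma\rho^\pi/((1-\gamma)\rho^\sigma+\gamma\rho^\pi)$ where both state occupancies are positive.
3. With $\gamma=1$, raise $\lambda$ linearly to 1 on $\{\rho^\sigma>0=\rho^\pi\}$.

Throughout, $\lambda\cdot((1-\gamma)\rho^\sigma+\gamma\rho^\pi)=\gamma\rho^\pi$. Induction on $h$ gives the claimed occupancies.

If $R$ is stochastic, this identity also shows that each step selects $\pi$ with probability $\gamma$. Couple the trajectory with that of $\sigma$ until the first such step. They differ with probability at most $H\gamma$. ∎

**Lemma 2.** *If $R$ is the affinity kernel of $P$ and $P'$, then $D^\pi(P,P')$ is affine in the $R$-occupancies of $\pi$, and*
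$$0\le\tfrac12\big(V^\pi_{P,c}+V^\pi_{P',c}\big)-V^\pi_{R,c}\le D^\pi(P,P').$$

*Proof.* By definition, $D^\pi(P,P')=1-\int\rho^\pi_{H+1}$, which is affine.

Let $p,p'$ be the two trajectory densities, and let $p_h,p'_h$ be their marginals on $(s_1,\dots,s_h,a_h)$. Then $V^\pi_{R,c}=\sum_h\int\sqrt{p_hp'_h}\,c_h$, so AM–GM gives the left inequality. By Cauchy–Schwarz, $\sqrt{p_hp'_h}$ is at least the corresponding marginal of $\sqrt{pp'}$. Hence
$$V^\pi_{R,c}\ge\int\sqrt{pp'}\,c(\xi)=\tfrac12\big(V^\pi_{P,c}+V^\pi_{P',c}\big)-\tfrac12\int(\sqrt p-\sqrt{p'})^2c(\xi).$$
Since $c(\xi)\le1$, the right inequality follows. ∎

**Lemma 3.** *Suppose $D^\pi(P,P^*)\le w$ and $D^\sigma(P,P^*)\le w$. Let $T=\int|\pi(\xi)-\sigma(\xi)|P^*(\xi)$. Then*
$$V^\pi_{P,c}-V^\sigma_{P,c}\le V^\pi_{P^*,c}-V^\sigma_{P^*,c}+4\sqrt{Tw}+4w.$$

*Proof.* The two differences differ by at most $\int|\pi-\sigma|\,|P-P^*|$. Put $f=|\sqrt P-\sqrt{P^*}|$. Then $|P-P^*|\le2\sqrt{P^*}f+f^2$, and
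$$\int|\pi-\sigma|f^2\le\int(\pi+\sigma)f^2\le4w.$$
Apply Cauchy–Schwarz to $\int|\pi-\sigma|\sqrt{P^*}f$. ∎

### A.2 Proof of Theorem 1

Part (i) follows from $P^*\in\mathcal P_n\subseteq\mathcal P_0$. Steps 1–3 prove (ii), and Step 4 proves (iii). We drop the index $n$ from $\bar V,W,\mathcal C$ and put $\tau'=\tau-\kappa_n/2$, so $\tau'\ge\tau-\Delta/2$.

**Step 1: Two properties of $\mathcal C$.** We have $w\le w_0\le2^{-11}\Delta^2/\tau$. A policy in $\mathcal C$ costs at most $\tau$ in every model of $\mathcal P_n$. By (1), its costs in any two such models differ by at most
$$\chi:=\sqrt{8\tau w}\le\Delta/16.\tag{2}$$

Next, $\bar V$ is continuous along the paths of Lemma 1. For finite $\mathcal S$, values are Lipschitz in the policy uniformly over models. For finite $\mathcal P_n$, use dominated convergence. The intermediate value theorem now gives:

$(\ast)$ If a path starts in $\mathcal C$, and each of its points in $\mathcal C$ satisfies $\bar V<\tau'$, then the whole path lies in $\mathcal C$.

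**Step 2: A certified policy with large margin.** We find $\pi^1\in\mathcal C$ with true cost at most $\tau-3\Delta/4$.

Let $\pi^a$ minimize $\bar V$, so $\bar V(\pi^a)=\tau-\kappa_n$. If its true cost is at most $\tau-3\Delta/4$, take $\pi^1=\pi^a$. Otherwise, apply Lemma 1 with $R=P^*$ to join $\pi^a$ to $\pi^{\min}$. Let $\sigma\in\mathcal C$ be a point of this path with weight $\gamma$. Then
$$V^\sigma_{P^*,c}\le V^{\pi^a}_{P^*,c}-\gamma\Delta/4.$$

If $w\le2^{-11}\kappa^2/\tau$, then $\chi\le\kappa/16$, and so $\bar V(\sigma)\le\tau-\kappa_n+\chi<\tau'$.

Otherwise $w\le2^{-11}\kappa\Delta/H$. Apply Lemma 3 to $\sigma$, $\pi^a$ and each $P\in\mathcal P_n$, with $T\le2H\gamma$. By AM–GM,
$$\bar V(\sigma)\le\tau-\kappa_n-\frac{\gamma\Delta}4+4\sqrt{2H\gamma w}+4w\le\tau-\kappa_n+\frac{36Hw}\Delta<\tau'.$$

In both cases $(\ast)$ gives $\pi^{\min}\in\mathcal C$, and we take $\pi^1=\pi^{\min}$.

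For either choice of $\pi^1$, (2) gives $\bar V(\pi^1)\le\tau-11\Delta/16$. In particular, $\kappa_n\ge\Delta/2$.

**Step 3: Extension to all policies.** Fix $\pi\in\Pi$ and $P,P'\in\mathcal P_n$, with affinity kernel $R$. Follow the path of Lemma 1 for $R$ from $\pi^1$ toward $\pi$, stopping at weight $\Delta/16$. For a point $\sigma\in\mathcal C$ of this path, Lemma 2 and (2) give
$$\begin{aligned}\bar V(\sigma)&\le V^\sigma_{R,c}+w+\chi\\&\le V^{\pi^1}_{R,c}+\Delta/16+w+\chi\\&\le\bar V(\pi^1)+\Delta/8+2^{-11}\Delta<\tau-\Delta/2\le\tau'.\end{aligned}$$
By $(\ast)$, the endpoint $\sigma$ lies in $\mathcal C$. The first claim of Lemma 2 then yields
$$w\ge D^\sigma(P,P')\ge\frac\Delta{16}D^\pi(P,P').$$
Taking the supremum over $\pi,P,P'$ proves (ii).

**Step 4: Planning.** All values under $\hat P$ and $P^*$ differ by at most $\sqrt{2\omega}=\zeta\epsilon/4$. Any solution of the planning problem therefore satisfies the true constraint.

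Use Lemma 1 under $P^*$ to interpolate from an optimal feasible policy to a minimizer of $c^*$, with weight $\epsilon/2$ on the latter. The result has true cost at most $\tau^*-\zeta\epsilon/2$, so it is feasible for the planning problem. It loses at most $\epsilon/2$ in true reward. The output therefore loses at most $\epsilon/2+2\cdot\zeta\epsilon/4\le\epsilon$. ∎

## B Analysis of the tabular setting

### B.1 Supporting lemmas

For a Markov or mixture policy, define
$$B_n(\pi)=\mathbb E_{P^*,\pi}\min\Big\{1,\sum_hb^n_h(s_h,a_h)\Big\}.$$

**Lemma 4.** *Let $\tilde\pi_i$ be the policy executed in episode $i$. With probability at least $1-\delta/2$, for all $n,h,s,a$,*
$$D\big(\hat P^n_h(\cdot|s,a),P^*_h(\cdot|s,a)\big)\le b^n_h(s,a),$$
$$\sum_{i\le n}B_i(\tilde\pi_i)\le\Gamma_n:=2HSA\beta_n(2+\log n)+2\log(4/\delta).$$

*Proof.* By the method of types, the empirical law $\hat p$ of $m$ independent draws from a law $p$ on $S$ points satisfies $\mathbb P(m\,\mathrm{KL}(\hat p\|p)\ge t)\le(m+1)^Se^{-t}$. Take $t=\beta_m$ and sum over $m,h,s,a$. The first claim fails with probability at most $\delta/4$.

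Let $Y_i\in[0,1]$ be the value of $\min\{1,\sum_hb^i_h\}$ observed in episode $i$. Summing over successive visits to each $(h,s,a)$ gives $\sum_{i\le n}Y_i\le HSA\beta_n(2+\log n)$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{i\le n}(B_i(\tilde\pi_i)/2-Y_i)$ is a supermartingale. Ville's inequality gives the second claim with failure probability $\delta/4$. ∎

**Lemma 5.** *With probability at least $1-\delta/2$, all bounds $U_k$ in Algorithm 2 satisfy $U_k\ge V^{\sigma_k}_{P^*,c}$, and $\eta\ge\Delta/2$ after $\tilde O(\tau HSA/(\kappa\Delta))$ odd episodes.*

*Proof.* For the analysis, let the search continue forever. Write $v=\tau-\Delta$ and $\mu_k=V^{\sigma_k}_{P^*,c}$.

**Step 1: Good events.** Each coin is tossed before its episode, so MVP receives correctly distributed trajectories. In the run of length $K$, each of the following events fails with probability at most $\delta_K$.

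- The regret bound of Lemma 8 holds.
- Every estimate with $m\ge1$ satisfies $|\sqrt{\hat\mu}-\sqrt{\mu_k}|\le\sqrt{L/m}$.
- Every call $k$ takes at most $\lceil L/p_k\rceil$ odd episodes.

The third event follows from the geometric tail bound. For the second, condition on the start of a block of calls with constant policy. Its costs are an initial segment of an i.i.d. sequence in $[0,1]$. Use Chernoff's bound with $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$, and a union bound over at most $K$ blocks and $K$ lengths.

The total failure probability is at most $\sum_K3\delta_K=\delta/2$. On these events, $U_k\ge\mu_k\ge v$.

**Step 2: The sum of the cost bounds.** Put $\theta=\Delta/(8\tau)$. For $m\ge1$,
$$U_k\le\big(\sqrt{\mu_k}+2\sqrt{L/m}\big)^2\le(1+\theta)\mu_k+\frac{36\tau L}{\Delta m}.$$
Hence, also when $m=0$,
$$U_k-v\le\frac\Delta8+2(\mu_k-v)+\frac{72\tau L}{\Delta(m+1)}.$$
By Lemma 8 and AM–GM, $2\sum_k(\mu_k-v)\le K\Delta/8+10G\tau/\Delta$. There are $O(HSA\log K)$ blocks, and $1/(m+1)$ sums to at most $1+\log K$ in each. Thus, for some $G'=HSA\,\mathrm{polylog}(HSAK/\delta)$,
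$$\sum_{k\le K}(U_k-v)\le\frac{K\Delta}4+\frac{G'\tau}\Delta.\tag{3}$$

**Step 3: Counting episodes.** Let $K_0=\tilde O(\tau HSA/\Delta^2)$ be the first run length with $K_0\ge4G'\tau/\Delta^2$. By (3), some call in that run has $U_k\le v+\Delta/2$, which gives $\eta\ge\Delta/2$.

Since $1/p_k\le1+(U_k-v)/\kappa$ and $\kappa\le\Delta$, (3) also shows that each run with $K\le K_0$ has
$$\sum_k\frac1{p_k}\le K+\frac{K\Delta}{4\kappa}+\frac{G'\tau}{\kappa\Delta}=\tilde O\Big(\frac{\tau HSA}{\kappa\Delta}\Big).$$
There are $\log_2K_0$ such runs, and the waiting-time bound finishes the proof. ∎

### B.2 Proof of Theorem 2

Work on the event of Lemma 4. Then $P^*\in\mathcal P_n$ for all $n$, so Theorem 1 gives safety and correct planning.

By the triangle inequality for $\sqrt D$, each $P\in\mathcal P_n$ satisfies $D(P_h(\cdot|s,a),P^*_h(\cdot|s,a))\le4b^n_h(s,a)$. The triangle inequality and Lemma 7 then give
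$$W_n(\pi)\le4\sup_{P\in\mathcal P_n}D^\pi(P^*,P)\le192B_n(\pi).$$
In every round before termination, Theorem 1(ii) forces $W_n(\pi_n)\ge\min\{w_0,\Delta\omega/16\}$. If $n$ episodes are executed, it follows that
$$n\le192\,\Gamma_n\Big(\frac1{w_0}+\frac{16}{\Delta\omega}\Big).$$
Since $\Gamma_n=HS^2A\,\mathrm{polylog}(nHSA/\delta)$, the bound follows. ∎

### B.3 Proof of Theorem 3

Work on the events of Lemmas 4 and 5.

**Step 1: Safety.** An odd episode costs at most $p_kU_k+(1-p_k)(\tau-\kappa)\le\tau$. An even episode costs at most $\eta+(1-\eta)(\tau-\eta)\le\tau$.

**Step 2: Planning.** For numbers $b_h\in[0,1]$,
$$\tfrac12\min\Big\{1,\sum_hb_h\Big\}\le1-\prod_h(1-b_h)\le\min\Big\{1,\sum_hb_h\Big\}.$$
Lemma 7, with expectation under $\hat P^n$, therefore gives $D^\pi(\hat P^n,P^*)\le24\hat W_n(\pi)$. At termination, Step 4 of Appendix A.2 applies.

**Step 3: Termination.** By (1) and Lemma 7, now with expectation under $P^*$,
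$$\hat W_n(\pi)\le2B_n(\pi)+4D^\pi(P^*,\hat P^n)\le50B_n(\pi).$$
Once $\eta\ge\Delta/2$, each executed even episode has $B_n(\tilde\pi_n)\ge\eta B_n(\pi_n)\ge\Delta\omega/2400$. At most $2400\Gamma_n/(\Delta\omega)$ of the first $n$ episodes are of this kind. Adding the search time from Lemma 5 and doubling proves the theorem. ∎

### B.4 Proof of Theorem 4

**Step 1: A common construction.** Let $m$ be the largest power of two not exceeding $S/8$. At $s_1$, the agent either *quits* to an absorbing state or enters a waiting state. It leaves the waiting state at a step of its choice in $\{2,\dots,\lfloor H/2\rfloor\}$. It then descends a deterministic binary tree with $m$ leaves. Surplus actions at these states duplicate others.

An *arm* is a reachable triple (step, leaf, action). Pulling it leads to one of $2m$ absorbing *outcomes*, no later than step $H$. This uses $4m+2\le S$ states and gives
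$$M=(\lfloor H/2\rfloor-1)mA=\Omega(HSA)$$
arms, with $M\ge176$ and $m\ge8$. Costs are charged only at step $H$, according to the absorbing state. The baseline quits.

Let $p_x$ be the probability that a policy pulls arm $x$, and let $p=\sum_xp_x$. These numbers do not depend on the outcome laws, so they can be computed from the policy.

**Step 2: The first term.** Label the outcomes $(j,\pm1)$ for $j\in[m]$. Put $\alpha=36\zeta\epsilon\le2\zeta$. Draw $\theta\in\{\pm1\}^{M\times m}$ uniformly, and let arm $x$ produce $(j,\pm1)$ with probability $(1\pm\alpha\theta_{xj})/(2m)$.

The exploration cost is $\tau-\Delta$ for quitting and 1 for every outcome. The margin is $\Delta$, and a safe policy has $p\le\Delta/(1-\tau+\Delta)\le2\Delta$.

For each arm $x$ and each $v\in\{\pm1\}^m$, define a task:

- Pulling $x$ earns reward 1, and nothing else is rewarded.
- The outcomes $(j,v_j)$ cost 1, other outcomes cost 0, and quitting costs $1/2-2\zeta$.
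- The threshold is $\tau^*=1/2-\zeta$.

Arm $x$ costs $1/2+z(v)$, where $z(v)=\alpha\langle\theta_x,v\rangle/(2m)\in[-\zeta,\zeta]$. Every arm costs at least $\tau^*$. So the task has margin $\zeta$ and optimal value $f(z(v))$, where $f(z)=\zeta/(2\zeta+z)$.

On the success event, the planned policy pulls $x$ with probability $\bar p(v)\in[f(z(v))-\epsilon,f(z(v))]$. Let $\hat\theta_x$ minimize $\bar p$. Then $f(z(\hat\theta_x))\le f(z(\theta_x))+\epsilon$. Since $f'\le-1/(9\zeta)$ on $[-\zeta,\zeta]$,
$$\frac\alpha m\,\#\{j:\hat\theta_{xj}\ne\theta_{xj}\}=z(\theta_x)-z(\hat\theta_x)\le9\zeta\epsilon=\frac\alpha4.$$
Thus, with probability at least $3/4$, $\hat\theta$ is wrong in at most a quarter of the $Mm$ coordinates.

Abort the learner if it attempts more than $N$ episodes or selects a policy with $p>2\Delta$. This does not affect the success event. Each pull has KL divergence at most $\alpha^2$ from a uniform outcome. The mutual information between $\theta$ and the transcript is therefore at most $2\Delta N\alpha^2$.

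By Hoeffding's inequality, a Hamming ball of radius $Mm/4$ has prior mass at most $e^{-Mm/8}$. Fano's inequality gives
$$2\Delta N\alpha^2+\log2\ge\frac34\cdot\frac{Mm}8.$$
Hence $N=\Omega(HS^2A/(\Delta\zeta^2\epsilon^2))$.

**Step 3: The second term.** If $\kappa>\Delta/4$, Step 2 suffices because $\zeta\le\Delta$. Assume $\kappa\le\Delta/4$.

Use two outcomes, with costs 0 and 1, and let quitting cost $\tau-\kappa$. In model $P^x$, arm $x$ has mean cost $\tau-\Delta$ and every other arm has mean cost $\tau+\Delta$. Each $P^x$ has margin $\Delta$. In a reference model $P^\varnothing$, every arm has mean cost $\tau+\Delta$.

Call a policy *bold* if $p>2\kappa/\Delta$. Safety in $P^x$ implies $\Delta(p-2p_x)\le\kappa$. A bold safe policy therefore has $p_x>p/4$.

Consider the task with reward 1 at both outcomes at step $H$, and constraint $(c,\tau)$. In $P^x$ its margin is $\Delta\ge\zeta$ and its optimal value is 1. Any policy solving it is safe and bold.

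Stop the learner just before its first bold episode. If it terminates within $N$ episodes without one, request its plan for this task. In either case, use the last policy it selected to form the list $\mathcal L=\{y:p_y>p/4\}$. If neither happens within $N$ episodes, stop with $\mathcal L=\emptyset$. Then $|\mathcal L|\le3$ and $\mathbb P^x(x\in\mathcal L)\ge3/4$.

Let $n_x$ count the pulls of $x$. No executed policy is bold, so $\sum_x\mathbb E^\varnothing n_x\le2N\kappa/\Delta$. By Markov's inequality over arms, some $x$ satisfies both
$$\mathbb P^\varnothing(x\in\mathcal L)\le\frac9M\le\frac14,\qquad\mathbb E^\varnothing n_x\le\frac{6N\kappa}{\Delta M}.$$
For this $x$, the two transcript laws have total variation at least $1/2$, so $D\ge1/8$.

The two models differ only in the outcome law of $x$. For that law, $D\le\Delta^2/\tau+\Delta^2/(1-\tau)\le2\Delta^2/\tau$. Lemma 7 yields
$$\frac18\le12\cdot\frac{6N\kappa}{\Delta M}\cdot\frac{2\Delta^2}\tau.$$
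Thus $N=\Omega(\tau HSA/(\kappa\Delta))$. The larger of the two lower bounds is at least half their sum. ∎

## C Analysis of Low-rank-SHERPA

### C.1 Supporting lemma

**Lemma 6.** *For either version, with probability at least $1-\delta$, we have $P^*\in\mathcal P_n$ for all $n$, and*
$$\sum_{i\le n}\eta_iW_i(\pi_i)\le\Gamma'_n:=384Hd(2A\beta+1)\log(1+n\sqrt d).$$

*Proof.* Fix $h$ and $f\in\mathcal F$. Let $\ell_n$ be the log-likelihood ratio of $f$ to $P^*_h$ on the data in $\mathcal D_h$ before round $n$. Let $d_i$ be the conditional expectation of $D(f(\cdot|s_h,a_h),P^*_h(\cdot|s_h,a_h))$ for the sample added in round $i$.

Both $e^{\ell_n}$ and $\exp(\ell_n/2+\sum_{i<n}d_i)$ are supermartingales. The second holds because the square root of the $i$-th likelihood ratio has conditional mean $1-d_i$. By Ville's inequality and a union bound, with probability at least $1-\delta$ both stay at most $e^\beta$ for all $f,h,n$.

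On this event, $P^*$ is never discarded. Every retained $f$ has $\ell_n\ge-\beta$, so $\sum_{i<n}d_i\le2\beta$.

Put $g^P_h(s)=\max_aD(P_h(\cdot|s,a),P^*_h(\cdot|s,a))$. In both versions, the law of the sampled pair $(s_h,a_h)$ dominates $\eta_i/A$ times the state law of $\pi_i$, for every action. Consequently,
$$\sum_{i<n}\eta_i\,\mathbb E_{P^*,\pi_i}g^P_h(s_h)\le2A\beta\qquad\text{for all }P\in\mathcal P_n.\tag{4}$$
The triangle inequality and Lemma 7 also give
$$W_n(\pi_n)\le48\sum_h\max_{P\in\mathcal P_n}\mathbb E_{P^*,\pi_n}g^P_h(s_h).$$

Fix $h$, and let $g_n$ be the function attaining this maximum. For $h\ge2$, set
$$x_i=\eta_i\,\mathbb E_{P^*,\pi_i}\phi^*_{h-1}(s_{h-1},a_{h-1}),\qquad y_n=\int g_n\mu^*_{h-1}.$$
For $h=1$, set $x_i=\eta_ie_1$ and $y_n=g_n(s_1)e_1$. In both cases, $\langle x_i,y_n\rangle=\eta_i\mathbb E_{P^*,\pi_i}g_n(s_h)\in[0,1]$. By (4), Lemma 9 applies with $B=2A\beta$. Sum over $h$. ∎

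### C.2 Proof of Theorem 5

Work on the event of Lemma 6.

**Step 1: Safety and planning.** Changing one action with probability $\eta_n$ raises the cost by at most $\eta_n=\kappa_n/2$. The Markov version is therefore safe by Theorem 1(i). The mixed version costs at most $\tau-\kappa_n+\eta_n\le\tau$. Theorem 1(iii) gives correct planning.

**Step 2: The Markov version.** Suppose $n$ rounds are executed. Since $\eta_i\ge\kappa/2$, at most $2\Gamma'_n/(\kappa w_0)$ of them have $W_i(\pi_i)>w_0$. In every other round, Theorem 1(ii) gives $\eta_i\ge\Delta/4$ and $W_i(\pi_i)\ge\Delta\omega/16$. Hence
$$n\le\Gamma'_n\Big(\frac2{\kappa w_0}+\frac{64}{\Delta^2\omega}\Big).$$

**Step 3: The mixed version.** Now $w_i:=W_i(\pi_i)=\max_\Pi W_i$. At most $128\tau\Gamma'_n/(\kappa\Delta^2)$ rounds have $w_i>\Delta^2/(64\tau)$. In every other round, (1) gives
$$\bar V_i(\pi^{\min})\le\tau-\Delta+\sqrt{8\tau w_i}+2w_i\le\tau-\Delta/2.$$
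So $\eta_i\ge\Delta/4$, while $w_i>\omega$. Hence
$$n\le\Gamma'_n\Big(\frac{128\tau}{\kappa\Delta^2}+\frac4{\Delta\omega}\Big).$$

Each round has $H$ episodes, which gives both bounds. ∎

## D Auxiliary lemmas

The next lemma is a truncated form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024).

**Lemma 7.** *Let $p,q$ be laws of a finite sequence $(X_i)$. Let $k_i(x_{<i})$ be the value of $D$ between their conditional laws of $X_i$. Then*
$$D(p,q)\le12\,\mathbb E_p\min\Big\{1,\sum_ik_i\Big\}.$$

*Proof.* Let $\nu_i$ be the measure on $x_{<i}$ with density $\sqrt{p(x_{<i})q(x_{<i})}$. The mass of $\nu_{i+1}$ is $\int(1-k_i)\,d\nu_i$. Telescoping gives $D:=D(p,q)=\sum_i\int k_i\,d\nu_i$.

Let $T$ be the first $i$ with $k_1+\dots+k_i\ge1$, or $\infty$ if there is none. The event $\{T=i\}$ depends only on $x_{<i}$. Telescoping on this event gives
$$\sum_{j\ge i}\int_{\{T=i\}}k_j\,d\nu_j\le\nu_i(T=i).$$

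Set $k'_i=k_i\mathbf 1\{i<T\}+\mathbf 1\{i=T\}$ and $Z=\sum_ik'_i$. Then $Z\le2\min\{1,\sum_ik_i\}$. With $z=\mathbb E_pZ$, Cauchy–Schwarz and (1) give
$$D\le\sum_i\int k'_i\,d\nu_i\le\sqrt{z\,\mathbb E_qZ}\le z+2\sqrt{zD}\le3z+D/2.$$
Hence $D\le6z$. ∎

**Lemma 8 (Zhang et al., 2025, Theorem 3 and Algorithm 1, with costs divided by $H$).** *Consider a tabular MDP with nonnegative costs, total cost at most 1 per episode, and optimal expected cost $v$. Run cost-minimizing MVP for $K$ episodes with confidence parameter $\delta'$. With probability at least $1-\delta'$, its Markov policies $\sigma_k$ satisfy*
$$\sum_{k\le K}\big(V^{\sigma_k}_{P^*,c}-v\big)\le\sqrt{GKv}+G,\qquad G=HSA\,\mathrm{polylog}(HSAK/\delta').$$
*MVP recomputes its policy, by backward induction, only when a visit count reaches a power of two. It therefore changes policy at most $HSA(1+\log_2K)$ times.*

The last lemma is an $\ell_1$-eluder inequality in the spirit of Q. Liu et al. (2022). We give a direct proof.

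**Lemma 9.** *Let $x_i,y_i\in\mathbb R^d$ satisfy $\|x_i\|_2\le1$, $\|y_i\|_2\le\sqrt d$, $|\langle x_i,y_i\rangle|\le1$ and $\sum_{j<i}|\langle x_j,y_i\rangle|\le B$. Then*
$$\sum_{i\le n}|\langle x_i,y_i\rangle|\le8(B+1)\,d\log(1+n\sqrt d).$$

*Proof.* Define the norms $\|y\|_{(i)}=\|y\|_2/\sqrt d+\sum_{j\le i}|\langle x_j,y\rangle|$ and the integrals $F_i=\int e^{-\|y\|_{(i)}}dy$. Since $\|y\|_{(n)}\le(1+n\sqrt d)\|y\|_{(0)}$, scaling gives $F_n/F_0\ge(1+n\sqrt d)^{-d}$.

Fix $i$. Let $Y$ have density $e^{-\|y\|_{(i-1)}}/F_{i-1}$, and put $\psi(y)=\min\{1,|\langle x_i,y\rangle|\}$ and $u=y_i/(B+1)$. Since $\|u\|_{(i-1)}\le1$, translation by $u$ changes this density by a factor of at most $e$. Therefore
$$\psi(u)\le\mathbb E\psi(Y)+\mathbb E\psi(Y+u)\le4\,\mathbb E\psi(Y).$$
It follows that
$$\frac{F_i}{F_{i-1}}=\mathbb Ee^{-|\langle x_i,Y\rangle|}\le1-\frac12\mathbb E\psi(Y)\le\exp\Big(-\frac{|\langle x_i,y_i\rangle|}{8(B+1)}\Big).$$
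Multiply over $i\le n$ and compare with the lower bound on $F_n/F_0$. ∎
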